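# The Nonnegativity Constraint as a Local Regularizer in a Channel Model of Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least-squares learning with nonnegative coefficients and an arbitrarily overcomplete family of translated kernels, with no penalty and no early stopping. The kernel is a nonnegative Green function of an elliptic operator $\mathcal L$ of order $s>d$, for example a Matérn kernel of even order. The $n$ inputs have a density bounded above and below on a $d$-dimensional torus, the noise is subgaussian, and the kernel centers are sufficiently dense. Call a point regular for a bounded target $f$ if $\mathcal Lf$ lies between two positive constants within a fixed number of kernel widths of it. We prove that at regular points the fit attains the minimax rates $n^{-s/(2s+d)}$ pointwise and $(\log n/n)^{s/(2s+d)}$ uniformly, even if $f$ is discontinuous elsewhere. Under additional continuity assumptions and homogeneous noise, the rescaled error converges in law to a stationary field that depends only on the principal part of $\mathcal L$. If every point is regular and the noise is Gaussian, the sparsest solution has on average of order $n^{d/(2s+d)}$ nonzero coefficients, however many kernels are offered. For targets that are regular everywhere, the results extend to suitable compactly supported truncations of the kernel.

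**Keywords** Nonnegative least squares, channel representation, projected Landweber, pointwise rate, limit distribution, obstacle problem

## 1 Introduction

The purpose of this paper is to determine what the nonnegativity constraint achieves, on its own, in learning with an overcomplete channel representation.

Johansson et al. [2004] model a function as a combination of localized nonnegative kernels, called channels, and fit nonnegative coefficients by a projected Landweber method. Their experiments indicate that the constraint can replace a tuned Tikhonov penalty and that it makes the solution sparse. They also point to the ringing that a discontinuity causes in a direct fit. The theoretical support they give for regularization is an upper bound on each coefficient (their Theorem 7). This leaves three questions. How accurate is the fit at a given point? How far does the effect of a discontinuity reach? How many channels are used?

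We answer these questions for kernels that are Green functions of an elliptic operator $\mathcal L$ of order $s>d$, at points around which $\mathcal Lf$ is bounded and bounded away from zero from below. With noisy data, the constraint selects the optimal local resolution $n^{-1/(2s+d)}$, although the kernel is held fixed and the method is not told the noise level. A discontinuity has no effect on the rate, or on the limit law, beyond a fixed number of kernel widths.

The main observation is that the gradient of the least-squares functional, viewed as a function of the kernel center, approximately solves an obstacle problem of order $2s$. Bounded exact solutions of that problem vanish identically at a fixed distance from the boundary of their domain. We transfer this property to the sampled, noisy problem one scale at a time. The energy method for the exact problem goes back to work on compactly supported solutions, see [Bernis, 1984], and the passage between scales follows the compactness scheme of [Avellaneda and Lin, 1987].

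Section 2 formulates the problem and derives an a priori bound. Section 3 proves the local error bound, Section 4 the limit law, and Section 5 the order of sparsity. Earlier results are compared with ours at the end of each of these three sections. Section 6 treats kernels with finite support, and Section 7 lists what is not covered.

## 2 The Nonnegativity Constrained Learning Problem

We take the kernel width as the unit of length and work on the torus $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^d$, where $\Lambda\ge1$. Functions and measures on $\mathbb T$ are identified with periodic ones on $\mathbb R^d$. The open ball with center $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$. Positive constants $C$ and $c$ may change from line to line.

**Condition 1** *The operator $\mathcal L=\sum_{|\alpha|\le s}p_\alpha\partial^\alpha$ has real constant coefficients and is elliptic of order $s>d$. The kernel $\Psi$ is continuous on $\mathbb R^d$ and satisfies $\mathcal L\Psi=\delta_0$ and $0\le\Psi(z)\le Ce^{-c|z|}$.*

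The main example is $\mathcal L=(1-\Delta)^{s/2}$ with $s$ even, which gives the Matérn kernel of smoothness $(s-d)/2$. For $d=1$, every integer $s\ge2$ is obtained from $\mathcal L=(1+\partial)^s$ and $\Psi(z)=z_+^{s-1}e^{-z}/(s-1)!$.

**Condition 2** *The samples $(z_l,y_l)$, $l=1,\dots,n$, are independent and identically distributed. The input $z_l$ has density $q/\Lambda^d$ on $\mathbb T$, with $0<q_0\le q\le q_1$. Further, $y_l=f(z_l)+\xi_l$, where $|f|\le F$ and, for some $\sigma\in[0,1]$,*

$$\mathbb E\,(e^{t\xi_l}\mid z_l)\le e^{\sigma^2t^2/2}\quad\text{for all }t\in\mathbb R.\tag{1}$$

Put $m=n/\Lambda^d$, the mean number of samples per unit volume. Let $c_1,\dots,c_H\in\mathbb T$ be kernel centers. We call them *$\theta$-dense* if every ball of radius $\theta$ contains one of them. No upper bound on $H$ and no separation of the centers is assumed. The model is

$$g(z)=\sum_{h=1}^Hx_h\sum_{j\in\mathbb Z^d}\Psi(z-c_h+\Lambda j),\tag{2}$$

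and the learning problem is

$$\min\{e(x)\mid x\ge0\},\qquad e(x):=\frac1{2m}\sum_{l=1}^n\big(g(z_l)-y_l\big)^2.\tag{3}$$

**Algorithm 3** *(Projected Landweber method).*

*Initialization:* Choose $x^0\ge0$ and a positive diagonal matrix $D$ such that $D\nabla^2e$ has spectral radius less than 2.

*Iterative step:*

$$x^{k+1}=\max\big(x^k-D\nabla e(x^k),0\big).\tag{4}$$

The iterates converge to a solution of (3) by [Johansson et al., 2004, Theorem 6].

Introduce the error $u:=g-f$ and the periodic measures

$$\mu:=\sum_hx_h\delta_{c_h},\qquad\pi:=\frac1m\sum_l\delta_{z_l},\qquad\nu:=\frac1m\sum_l\xi_l\delta_{z_l}.\tag{5}$$

The function

$$w(t):=\int_{\mathbb R^d}\Psi(z-t)\,d(u\pi-\nu)(z)\tag{6}$$

satisfies $w(c_h)=\partial e/\partial x_h$. A center is *active* if $x_h>0$. We call $x\ge0$ *$\eta$-stationary* if $w\ge-\eta$ at all centers and $w\le\eta$ at all active centers.

The solutions of (3) are the $0$-stationary points. For every $\eta>0$, all sufficiently late iterates of Algorithm 3 are $\eta$-stationary. Indeed, the gradient converges to a nonnegative vector, and (4) eventually sets to zero every coefficient whose limiting gradient is positive.

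With $\mathcal L^*$ the formal adjoint of $\mathcal L$, Condition 1 gives

$$\mathcal Lg=\mu,\qquad\mathcal L^*w=u\pi-\nu.\tag{7}$$

Our first step uses the idea of [Johansson et al., 2004, Theorem 7], applied to the total weight of the centers in a ball.

**Proposition 4** *There are constants $A\ge1$, $C$ and $c$, depending only on $\Psi,F,q_0,q_1$, and an event $G$ of probability at least $1-C\Lambda^de^{-cm}$, with the following property. On $G$ we have $|u|\le A$ and $|w|\le A$ everywhere, for every choice of centers and every $1$-stationary $x$.*

**Proof.** Choose $p$, $\beta\in(0,1]$ and $c_0>0$ such that $\Psi\ge c_0$ on the closure of $B(p,2\beta)$. Partition $\mathbb T$ into congruent cubes $Q$ of diameter between $\beta/2$ and $\beta$. Let $G$ be the event that, for every $Q$,

$$\frac{q_0}2|Q|\le\pi(Q)\le2q_1|Q|,\qquad\frac1m\sum_{z_l\in Q}|y_l|\le C_0.\tag{8}$$

By (1), $\mathbb E(e^{|\xi_l|}\mid z_l)<4$. Chernoff's inequality therefore gives the stated probability if $C_0$ is large enough.

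Suppose that $G$ occurs and that $t$ is an active center. From $w(t)\le1$, (8) and the decay of $\Psi$, we get $\int\Psi(z-t)g(z)\,d\pi(z)\le C$. On the cube $Q$ containing $t+p$ we have $\Psi(z-t)\ge c_0$ and $g(z)\ge c_0\,\mu(B(t,\beta))$. The integrand is nonnegative elsewhere, so $\mu(B(t,\beta))\le C$.

Consequently every ball of radius $\beta/2$ has $\mu$-measure at most $C$. The decay of $\Psi$ now bounds $g=\Psi*\mu$, and then (6) and (8) bound $w$. ∎

## 3 Local Regularization Property

Fix $0<\rho_0\le\rho_1$. For $R\in[0,1]$ put $\mathcal L_R:=\sum_\alpha R^{s-|\alpha|}p_\alpha\partial^\alpha$, so that $\mathcal L_1=\mathcal L$ and $\mathcal L_0$ is the principal part.

We use the standard interior estimate for elliptic operators, see, e.g., [Folland, 1995, Chapter 6]. If $\zeta,\zeta'$ are test functions with $\zeta'=1$ near the support of $\zeta$, and $a\in\mathbb R$, then

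$$\|\zeta v\|_{H^{a+s}}\le C\big(\|\zeta'\mathcal L_Rv\|_{H^a}+\|\zeta'v\|_{L^2}\big).\tag{9}$$

The same holds for $\mathcal L_R^*$. The constant is uniform in $R$, since the principal part is fixed and the other coefficients are bounded. Because $s>d$, finite measures embed boundedly in $H^{-s/2}$, and bounded subsets of $H^{s/2}$ are bounded and equicontinuous in the uniform norm.

### 3.1 The Exact Problem

A pair $(u,w)$ of continuous functions on $B_K$ is an *exact solution* if, for some $R\in[0,1]$,

$$\mathcal L_Ru=\mu-\rho,\qquad\mathcal L_R^*w=qu,\qquad w\ge0,\qquad w=0\text{ on }\operatorname{supp}\mu.\tag{10}$$

Here $\mu$ is a nonnegative Radon measure, and $\rho,q$ are measurable functions with $\rho_0/2\le\rho\le2\rho_1$ and $q_0/2\le q\le2q_1$.

**Proposition 5** *For every $A\ge1$ there is an integer $K\ge4$ such that every exact solution on $B_K$ with $|u|,|w|\le A$ vanishes on $B_1$.*

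**Proof.** Put $E(t):=\int_{B_t}(u^2+w)$. In this proof $\kappa$ denotes positive exponents depending only on $s$ and $d$, and no constant depends on $K$.

Let $t\ge1$, $0<\lambda\le1$ and $t+\lambda\le K$. Take a smooth $\chi\ge0$ that equals 1 on $B_{t+\lambda/3}$, vanishes outside $B_{t+2\lambda/3}$, and satisfies $|\partial^\alpha\chi|\le C\lambda^{-|\alpha|}$. By (9), $w\in H^s_{\rm loc}$. Mollifications of $\chi w$ therefore converge both uniformly and in $H^s$, and we may test the first equation in (10) with $\chi w$. Since $\int\chi w\,d\mu=0$, we obtain

$$\int\chi\,(qu^2+\rho w)=-\int u\,[\mathcal L_R^*,\chi]w\le C\lambda^{-s}\int_S|u|\sum_{|\alpha|<s}|\partial^\alpha w|,\tag{11}$$

where $S=\{t+\lambda/3\le|z|\le t+2\lambda/3\}$.

Cover $S$ by balls $B(p,\lambda/9)$, $p\in S$, such that the balls $B(p,\lambda/3)$ have bounded overlap. The larger balls lie in $B_{t+\lambda}\setminus B_t$. Let $E_p$ be the integral of $u^2+w$ over $B(p,\lambda/3)$. Let $\zeta$ be a standard cutoff supported in $B(p,\lambda/6)$ and equal to 1 on $B(p,\lambda/9)$.

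Dilating by $1/\lambda$ replaces $\mathcal L_R$ by $\mathcal L_{R\lambda}$. Hence (9), together with $w^2\le Aw$, gives the first of the bounds

$$\|\zeta w\|_{H^s}\le C\lambda^{-\kappa}E_p^{1/2},\qquad\|\zeta w\|_{H^{-d}}\le C\|\zeta w\|_{L^1}\le CE_p.\tag{12}$$

The second uses $w\ge0$. Interpolation between them yields

$$\|\zeta w\|_{H^{s-1}}\le C\lambda^{-\kappa}E_p^{1/2+\vartheta},\qquad\vartheta:=\frac1{2(s+d)}.\tag{13}$$

Write $Y=E(t+\lambda)-E(t)$. Then $E_p\le\min(C,Y)$ and $\sum_pE_p\le CY$. By (11), (13) and the Cauchy–Schwarz inequality,

$$E(t)\le C\lambda^{-\kappa}\sum_pE_p^{1+\vartheta}\le C\lambda^{-\kappa}\,Y\min(1,Y^\vartheta).\tag{14}$$

First take $\lambda=1$. Then $E(t)\le\gamma E(t+1)$ with $\gamma=C/(1+C)<1$. Thus $E(2)\le CK^d\gamma^{K-2}$, which is as small as we please for large $K$.

Next take $t_j=1+2^{-j}$. From (14),

$$E(t_{j+1})\le C2^{\kappa(j+1)}E(t_j)^{1+\vartheta}.\tag{15}$$

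If $C2^{\kappa+\kappa/\vartheta}E(2)^\vartheta\le1$, induction gives $E(t_j)\le2^{-\kappa j/\vartheta}E(2)$. Hence $E(1)=0$. ∎

### 3.2 The Perturbed Problem

Let $0<\varepsilon\le1$. A pair $(u,w)$ of continuous functions on $B_K$ is an *$\varepsilon$-solution* if, for some $R\in[0,1]$,

$$\mathcal L_Ru=\mu-\rho,\qquad\mathcal L_R^*w=u\pi-\nu\qquad\text{in }B_K,\tag{16}$$

where $\mu$ and $\rho$ are as in (10), $\pi$ is a nonnegative measure, and the following hold.

(a) $\|\nu\|_{H^{-s/2}(\mathbb R^d)}\le\varepsilon$.

(b) $q_0/2\le\pi(Q)/|Q|\le2q_1$ for every half-open cube $Q$ of the grid $\varepsilon\mathbb Z^d$ that meets $B_K$.

(c) $w\le\varepsilon$ on $\operatorname{supp}\mu$, and every ball of radius $\varepsilon$ in $B_K$ contains a point where $w\ge-\varepsilon$.

**Proposition 6** *Let $A$ and $K$ be as in Proposition 5. For every $a>0$ there is an $\varepsilon>0$ such that every $\varepsilon$-solution on $B_K$ with $|u|,|w|\le A$ satisfies $|u|,|w|\le a$ on $B_1$.*

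**Proof.** Suppose that $(u_k,w_k)$ are counterexamples with $\varepsilon_k\to0$ and parameters $R_k$. For a test function $\chi\ge0$,

$$\int\chi\,d\mu_k=\int u_k\,\mathcal L_{R_k}^*\chi+\int\chi\rho_k.\tag{17}$$

Thus the measures $\mu_k$ are locally bounded, and by (b) so are the $\pi_k$. Both right-hand sides in (16) are therefore bounded in $H^{-s/2}_{\rm loc}$. By (9), $u_k$ and $w_k$ are bounded in $H^{s/2}_{\rm loc}$.

Along a subsequence, $u_k\to u$ and $w_k\to w$ locally uniformly, $R_k\to R$, $\mu_k\to\mu$ vaguely, and $\rho_k\to\rho$ weak-$*$. We may also assume that $\pi_k$ converges vaguely. By (b) its limit has a density $q$ between $q_0/2$ and $2q_1$. By (a), $\nu_k\to0$. So the two equations in (10) hold.

The second part of (c) gives $w\ge0$. Every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_k$, so the first part gives $w=0$ there. Thus $(u,w)$ is an exact solution. It vanishes on the closure of $B_1$ by Proposition 5, which contradicts the choice of $(u_k,w_k)$. ∎

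### 3.3 The Error Bound

Take $A$ from Proposition 4 and the corresponding $K$ from Proposition 5. We call $z_0$ *regular* if $f$ is continuous on $B(z_0,K)$ and the distribution $\rho:=\mathcal Lf$ satisfies

$$\rho_0\le\rho\le\rho_1\quad\text{in }B(z_0,K).\tag{18}$$

For example, let $f(z)=f_0(z/\Lambda)$, where $f_0$ is bounded away from zero from below and piecewise $C^s$ with bounded derivatives. Away from the jumps, $\mathcal Lf=p_0f+O(1/\Lambda)$, and $p_0=1/\int\Psi>0$. For suitable $\rho_0,\rho_1$ and all large $\Lambda$, every point more than $K$ kernel widths from the jumps is then regular.

Define

$$\Phi(r):=mr^d\min(1,r^{2s}/\sigma^2),\tag{19}$$

with $\Phi(r)=mr^d$ if $\sigma=0$.

**Theorem 7** *Assume Conditions 1 and 2. There are constants $C,c>0$ which, like $K$, depend only on $\mathcal L,\Psi,F,q_0,q_1,\rho_0,\rho_1$, with the following property. Let $z_0$ be regular and $0<r\le1$. Outside an event of probability at most*

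$$Ce^{-c\Phi(r)}+C\Lambda^de^{-cm},\tag{20}$$

*for every $cr$-dense family of centers and every $cr^{2s}$-stationary $x$,*

$$|g-f|\le Cr^s\quad\text{and}\quad|w|\le Cr^{2s}\quad\text{on }B(z_0,r),\tag{21}$$

*and $B(z_0,Cr)$ contains an active center.*

**Proof.** For $0<R\le1$ define

$$u_R(z):=R^{-s}u(z_0+Rz),\qquad w_R(z):=R^{-2s}w(z_0+Rz),\qquad\rho_R(z):=\rho(z_0+Rz).\tag{22}$$

Let $\mu_R,\pi_R,\nu_R$ be the images of $\mu,\pi,\nu$ under $z\mapsto(z-z_0)/R$, multiplied by $R^{-d}$, $R^{-d}$ and $R^{-s-d}$, respectively. By (7) and (18), these objects satisfy (16), and we may replace $\nu_R$ by its restriction to $B_K$.

Fix a test function $\chi\ge0$ in $B_1$ with $\int\chi=1$. Choose $a\le AK^{-2s}$ so small that $a\|\mathcal L_R^*\chi\|_{L^1}<\rho_0/2$ for all $R\in[0,1]$. Take $\varepsilon$ from Proposition 6, and take $c\le\varepsilon$ in the hypotheses on the centers and on $x$. Then (c) holds at every scale $R\in[r,1]$.

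We next estimate the probability of (a) and (b) at a scale $R$. Condition (b) involves a bounded number of binomial counts, each with mean comparable to $mR^d$. It fails with probability at most $Ce^{-cmR^d}$.

Condition on inputs for which (b) holds. Then $\nu_R|_{B_K}=(mR^{s+d})^{-1}X$ with $X=\sum_l\xi_lv_l$. Here $v_l$ is a sum of at most $(2K+1)^d$ Dirac measures, and at most $CmR^d$ of the $v_l$ are nonzero. Taking norms in $H^{-s/2}$, we have $V:=\sum_l\|v_l\|^2\le CmR^d$.

If $\sigma=0$, then $X=0$. Otherwise let $\Gamma$ be an independent standard Gaussian vector in the span of the $v_l$. By (1) and Jensen's inequality,

$$\mathbb E\exp\frac{\|X\|^2}{4\sigma^2V}=\mathbb E\exp\frac{\langle\Gamma,X\rangle}{\sqrt{2\sigma^2V}}\le\mathbb E\exp\frac{\sum_l\langle\Gamma,v_l\rangle^2}{4V}\le\sqrt2.\tag{23}$$

So (a) fails with conditional probability at most $C\exp(-cmR^{2s+d}/\sigma^2)$. Altogether, (a) and (b) hold at scale $R$ outside an event of probability at most $Ce^{-c\Phi(R)}$.

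Put $R_j=K^{-j}$, and let $J$ be the largest index with $R_J\ge r$. We may assume $\Phi(r)\ge1$, since otherwise (20) can be made larger than 1. We have $\Phi(R_j)\ge K^{(J-j)d}\Phi(r)$. Hence $G$ occurs, and (a) and (b) hold at all the scales $R_0,\dots,R_J$, outside an event whose probability is bounded by (20). This event depends on neither the centers nor $x$.

On its complement we prove by induction that $|u_{R_j}|,|w_{R_j}|\le A$ on $B_K$. For $j=0$ this is Proposition 4. If it holds for $j\le J$, Proposition 6 gives $|u_{R_j}|,|w_{R_j}|\le a$ on $B_1$. Since

$$u_{R_{j+1}}(z)=K^su_{R_j}(z/K),\qquad w_{R_{j+1}}(z)=K^{2s}w_{R_j}(z/K),\tag{24}$$

and $aK^{2s}\le A$, it holds for $j+1$.

The bound at $j=J$ gives (21), because $r\le R_J<Kr$. Finally, (17) and the choice of $a$ give $\int\chi\,d\mu_{R_J}>0$. So $B(z_0,R_J)$ contains an active center. ∎

**Corollary 8** *Assume Conditions 1 and 2, fix $\Lambda$ and $\sigma>0$, and let $n\to\infty$. Let the centers be $O(n^{-1/(2s+d)})$-dense, let $g$ be the fit given by any solution of (3), and let $Z$ be the set of regular points. Then, for $z_0\in Z$,*

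$$|g(z_0)-f(z_0)|=O_P\big(n^{-s/(2s+d)}\big),\qquad\sup_Z|g-f|=O_P\big((\log n/n)^{s/(2s+d)}\big).\tag{25}$$

*If $\sigma=0$ and the centers are $O(n^{-1/d})$-dense, the same holds with $2s+d$ replaced by $d$.*

**Proof.** For the first bound choose $r$ so that $\Phi(r)$ is a large constant. For the second make $\Phi(r)$ a large multiple of $\log n$, and cover $Z$ by $O(r^{-d})$ balls centered in $Z$. ∎

For Gaussian noise, the rates (25) are the minimax rates over a ball of functions with $s$ bounded derivatives [Stone, 1980, 1982]. When $\rho_0<\rho_1$ and $F$ is large enough, the functions satisfying (18) include such a ball around a constant. No estimator can therefore improve (25) uniformly over this class. The bound (21) also holds for all late iterates of Algorithm 3, so at regular points the iteration needs no early stopping.

We close the section with a comparison to earlier work. Slawski and Hein [2013] and Meinshausen [2013] showed that a sign constraint can replace an $\ell_1$ penalty under conditions on the design matrix. Their results concern the total prediction error and the recovery of sparse coefficients. Fang et al. [2021] obtained global risk bounds for a multivariate estimator of the form (3) built from indicator functions. Recovery of finitely many atoms under nonnegativity is treated in [Kurmanbek and Robeva, 2022]. In Theorem 7 the bound is local, the target need not be sparse, and it need not belong to the model cone.

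Pointwise and uniform rates are known for the univariate shape constraints of convexity and concavity [Mammen, 1991; Dümbgen et al., 2004], which correspond to $d=1$, $s=2$. Those proofs use the ordering of the knots, which has no counterpart for $d\ge2$.

## 4 The Limit Distribution

At the scale where (a) ceases to hold with high probability, the noise survives in the limit. This leads to the following problem on all of $\mathbb R^d$. Given a distribution $W$, find continuous functions $U$ and $V$, both $O(\log(2+|z|))$, such that

$$M:=1+\mathcal L_0U\ge0,\qquad\mathcal L_0^*V=U-W,\qquad V\ge0,\qquad V=0\text{ on }\operatorname{supp}M.\tag{26}$$

**Proposition 9** *For a given $W$, any two solutions of (26) have the same $U$.*

**Proof.** Let $(U,V)$ and $(U',V')$ be solutions, and put $\bar u=U-U'$ and $\bar w=V-V'$. Then $\mathcal L_0^*\bar w=\bar u$, so $\bar w\in H^s_{\rm loc}$, and $\mathcal L_0\bar u=M-M'$. For every test function $\chi\ge0$,

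$$\int\bar u\,\mathcal L_0^*(\chi\bar w)=\int\chi\bar w\,d(M-M')=-\int\chi V'\,dM-\int\chi V\,dM'\le0.\tag{27}$$

Take $\chi$ equal to 1 on $B_1$ and supported in $B_{3/2}$. Take $\zeta$ equal to 1 on $B_{3/2}$ and supported in $B_2$. Then (27) gives

$$\int_{B_1}\bar u^2\le C\|\bar u\|_{L^2(B_2)}\|\zeta\bar w\|_{H^{s-1}}.\tag{28}$$

By interpolation and (9), for every $\gamma>0$ the last factor is at most $\gamma\|\bar u\|_{L^2(B_2)}+C_\gamma\|\bar w\|_{L^2(B_2)}$. The same argument applies to the pair $\bar u(R\,\cdot)$, $R^{-s}\bar w(R\,\cdot)$ for every $R\ge1$, because $\mathcal L_0$ is homogeneous. With $I(R):=\int_{B_R}\bar u^2$ and $\gamma$ small, we obtain

$$I(R)\le2^{-d-1}I(2R)+CR^{-2s}\int_{B_{2R}}\bar w^2.\tag{29}$$

Both $I(R)$ and $\int_{B_R}\bar w^2$ are $O(R^d\log^2R)$. Iterating (29) therefore gives $I(R)=O(R^{d-2s}\log^2R)$. Since $I$ is nondecreasing and $2s>d$, it vanishes identically. ∎

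**Theorem 10** *Assume Conditions 1 and 2, with $\Lambda$ fixed and with noise that is independent of the inputs and has variance $\sigma_0^2>0$. Let $z_0$ be an interior point of the set of regular points, and let $q$ and $\rho$ be continuous at $z_0$. Put*

$$r_n:=\left(\frac{\sigma_0^2}{m\,q(z_0)\,\rho(z_0)^2}\right)^{1/(2s+d)}.\tag{30}$$

*Let the centers be $o(r_n)$-dense, and let $g_n$ be the fit given by a measurably chosen $o(r_n^{2s})$-stationary point. Then, as $n\to\infty$,*

$$\frac{(g_n-f)(z_0+r_n\,\cdot\,)}{\rho(z_0)\,r_n^s}\ \Longrightarrow\ U\tag{31}$$

*in distribution in $C(\mathbb R^d)$ with the topology of locally uniform convergence. Here $U$ is given by (26) with $W$ standard Gaussian white noise. The field $U$ is stationary, its law depends only on $\mathcal L_0$, and $\Pr(U(0)\ne0)>0$.*

**Proof.** Use the rescaling (22) with $R=r_n$. Fix $z\in\mathbb R^d$ and $t\ge1$, and apply Theorem 7 at the point $z_0+Rz$ with $r=tR$. Since $\Phi(r)\ge mr^{2s+d}$, for large $n$ we get

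$$\Pr\Big(\sup_{B(z,1)}(|u_R|+|w_R|)>Ct^{2s}\Big)\le Ce^{-ct^{2s+d}},\tag{32}$$

with constants independent of $z$ and $t$.

Since $mR^d\to\infty$, the measures $\pi_R$ converge vaguely in probability to $q(z_0)\,dz$. For a test function $\varphi$, the variable $\nu_R(\varphi)$ is a sum of independent centered terms. Its variance is

$$\frac{\sigma_0^2\,q(z_0)+o(1)}{mR^{2s+d}}\int\varphi^2\ \longrightarrow\ q(z_0)^2\rho(z_0)^2\int\varphi^2,\tag{33}$$

and the sum of the fourth moments of the terms is $O(R^{2s})$. The same second-moment calculation bounds $\nu_R$ in probability in $H^{-b}_{\rm loc}$ for $d/2<b<s/2$. By Lyapunov's theorem and the compactness of the embedding, $\nu_R$ converges in distribution in $H^{-s/2}_{\rm loc}$ to $q(z_0)\rho(z_0)W$.

Now (32), (17) and (9) show that $u_R$ and $w_R$ are bounded in probability in $H^{s/2}_{\rm loc}$. They are therefore tight in $C(\mathbb R^d)$. Take a subsequence along which $(u_R,w_R,\pi_R,\nu_R)$ converges in distribution, and pass to an almost surely convergent representation. Denote the limits of $u_R/\rho(z_0)$ and $w_R/(q(z_0)\rho(z_0))$ by $U$ and $V$. Passing to the limit as in Proposition 6 gives (26). The limit inherits (32), with other constants, and the Borel–Cantelli lemma gives the logarithmic growth.

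Any two random solutions of (26) driven by white noise can be coupled to have the same $W$, by making them conditionally independent given $W$. Proposition 9 then shows that their $U$-components agree. So the law of $U$ is determined by $\mathcal L_0$, and the whole sequence converges. A translate of a solution is again a solution driven by white noise, which proves stationarity.

If $U(0)=0$ almost surely, then $U\equiv0$ by stationarity and continuity. Then $M=1$, hence $V\equiv0$ and $W=0$, which is false. ∎

For $d=1$ and $s=2$, the system (26) is, up to normalization and removal of the drift, the one that describes the limit in convex regression [Groeneboom et al., 2001]. For univariate constraints of higher order, Balabdaoui and Wellner [2007] derived a limit theory in a density model. It is conditional on a conjecture about Hermite interpolation, which they need in order to bound the gaps between knots. In our model the corresponding gap bound is the last assertion of Theorem 7.

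In several variables, Han and Zhang [2020] obtained a limit law for a block estimator in isotonic regression, which differs from the least-squares estimator. We know of no earlier pointwise limit law for nonnegative least squares with an overcomplete kernel family in dimension $d\ge2$.

## 5 Sparsity of the Solution

Let $N$ be the least number of nonzero coefficients in a solution of (3).

**Theorem 11** *Assume Conditions 1 and 2, with $\Lambda$ fixed and every point regular. Let the noise be Gaussian, independent of the inputs, with fixed variance $\sigma^2>0$. Let the centers be nonrandom and $O(n^{-1/(2s+d)})$-dense. Then, for large $n$,*

$$c\,n^{d/(2s+d)}\le\mathbb EN\le C\,n^{d/(2s+d)},\tag{34}$$

*with constants that do not depend on $H$.*

**Proof.** Put $R=n^{-1/(2s+d)}$, and apply Theorem 7 with $r$ a large fixed multiple of $R$. Each of $cR^{-d}$ disjoint balls of radius $Cr$ contains, with probability at least $1/2$, an active center of every solution. This gives the lower bound.

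For the upper bound, condition on the inputs. The vector of fitted values is the projection $\Pi(y)$ onto a finitely generated cone in $\mathbb R^n$. For almost every $y$, the divergence of $\Pi$ equals the dimension of the face that contains $\Pi(y)$ in its relative interior [Meyer and Woodroofe, 2000]. By Carathéodory's theorem this dimension is at least $N$. Gaussian integration by parts gives

$$\mathbb EN\le\sigma^{-2}\,\mathbb E\sum_l\xi_l\,u(z_l)=\sigma^{-2}m\,\mathbb E\int_{\mathbb T}u\,d\nu,\tag{35}$$

where $u$ is the error of, say, the solution of least norm. Since $\|\Pi(y)\|\le\|y\|$, the complement of $G$ contributes at most $Cn\Pr(G^c)^{1/2}$, which tends to zero.

Take a smooth partition of unity on $\mathbb T$ with $O(R^{-d})$ members $\varphi_i$, supported in balls $B(p_i,R)$ and satisfying $|\partial^\alpha\varphi_i|\le CR^{-|\alpha|}$. Rescale around $p_i$ as in (22). Duality, (9) and (17) give

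$$\Big|\int\varphi_iu\,d\nu\Big|\le CR^{2s+d}\Big(1+\sup_{B_2}|u_R|\Big)\,\big\|\nu_R|_{B_1}\big\|_{H^{-s/2}}.\tag{36}$$

The last factor has second moment at most $C/(mR^{2s+d})\le C$. By Theorem 7, for $t$ between a large constant and $1/R$, the supremum exceeds $Ct^s$ with probability at most $Ce^{-ct^{2s+d}}$. On $G$ it never exceeds $AR^{-s}$. Its second moment on $G$ is therefore bounded.

By the Cauchy–Schwarz inequality, the expectation of (36) on $G$ is at most $CR^{2s+d}$. Summing over $i$ and using (35), we get $\mathbb EN\le CnR^{2s}=Cn^{d/(2s+d)}$. ∎

The order in (34) is the dimension of an optimally tuned spline space for smoothness $s$. An analogous automatic choice of model size was found by Polyanskiy and Wu [2020] for maximum likelihood in univariate Gaussian mixtures, by counting zeros of analytic functions. The identity behind (35) is that of Meyer and Woodroofe. The local bounds of Section 3 turn it into a two-sided estimate in every dimension.

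## 6 Kernels with Finite Support

Channels with finite support give sparse matrices. Let $\Psi'=\theta\Psi$, where $\theta\ge0$ is a test function equal to 1 near the origin. Since $\Psi$ is smooth away from the origin, $\mathcal L\Psi'=\delta_0+k$ for a test function $k$.

We require that no Fourier coefficient of the periodization of $\Psi'$ vanishes. This holds whenever $\|k\|_{L^1}<1$. In particular it holds for sufficiently wide dilates of a fixed cutoff, because the derivatives of $\Psi$ decay exponentially by (9).

**Theorem 12** *Assume Conditions 1 and 2, fix $\Lambda$, and use such a kernel $\Psi'$ in (2) and (6). Let $f=\Psi'*\rho$, where $\rho$ is periodic and $\rho_0\le\rho\le\rho_1$. Then there is an $r_0>0$ such that the conclusion of Theorem 7 holds at every point for $r\le r_0$, with constants that also depend on $\theta$ and $\Lambda$. With every point counted as regular, Corollary 8 and Theorems 10 and 11 hold under their remaining hypotheses.*

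**Proof.** Proposition 4 applies unchanged. The Fourier coefficients of $\Psi'$ are bounded below in modulus by $c(1+|j|)^{-s}$. Thus $k=b*\Psi'$ on $\mathbb T$ for a smooth periodic function $b$. With $\tilde b(z)=b(-z)$,

$$\mathcal Lu=\mu-\rho+b*u,\qquad\mathcal L^*w=u\pi-\nu+\tilde b*w.\tag{37}$$

Take $\varepsilon$ as in Theorem 7, and demand (a) with $\varepsilon/2$ for the noise. There is a $\gamma\in(0,1]$ such that, whenever

$$\|u\|_\infty\le\gamma\quad\text{and}\quad\|w\|_\infty\le\gamma R^s,\tag{38}$$

the extra terms in (37) can be absorbed in $\rho_R$ and $\nu_R$. The induction step of Theorem 7 is then valid at scale $R$.

Choose $R_0$ with $AR_0^s\le\gamma$. For $R\le R_0$, (38) follows from

$$\|u\|_\infty\le AR^s,\qquad\|w\|_\infty\le AR^{2s}.\tag{39}$$

We first establish (39) for $R=R_0$. Suppose that $G$ occurs and that the analogues of (a), (b) and (c) hold on all of $\mathbb T$ with a tolerance $\varepsilon'$. As $\varepsilon'\to0$, the compactness argument of Proposition 6 produces uniform limits with

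$$u=\Psi'*(\mu-\rho),\qquad w=\Psi'(-\,\cdot)*(qu),\qquad w\ge0,\qquad w=0\text{ on }\operatorname{supp}\mu.\tag{40}$$

Such a limit satisfies $\int qu^2=\int w\,d(\mu-\rho)\le0$, so $u=w=0$. A sufficiently small fixed $\varepsilon'$ therefore ensures (39) for $R_0$. By Chernoff's inequality and (23), the random conditions involved fail with probability at most $Ce^{-cm}$. Condition (c) holds if $r_0$ is small.

Put $R_j=R_0K^{-j}$ and $r'=(\gamma/A)^{1/(2s)}\sqrt r$. For small $r_0$ we have $Kr\le r'<R_0$. As long as $R_j>r'$, carry out the induction step at each point of an $R_j$-dense set of $O(R_j^{-d})$ points. This passes (39) from $R_j$ to $R_{j+1}$.

Once $R_j\le r'$, we have $\|w\|_\infty\le\gamma r^s$. So (38) holds at all remaining scales $R\ge r$, and the induction is completed at $z_0$ alone.

For $R>r'$ and $\Phi(r)\ge1$ we have $\Phi(R)\ge(R/r)^d\Phi(r)\ge cR^{-d}$. The factors $R_j^{-d}$ in the union bound are therefore absorbed by $e^{-c\Phi(R_j)}$. This proves the first assertion, and Corollary 8 follows as before.

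In the setting of Theorem 10, a union bound gives $\|u\|_\infty=o_P(1)$ and $\|w\|_\infty=O_P((\log n/n)^{2s/(2s+d)})=o_P(r_n^s)$. The extra terms in (37) thus disappear in the limit. In Theorem 11, the estimate (36) needs only that $b*u$ is bounded on $G$. ∎

## 7 Conclusions and Discussion

For the kernels of Condition 1, the nonnegativity constraint is a rate-optimal local regularizer at regular points. Adding more channels does not harm the error bound or, under the hypotheses of Theorem 11, the order of sparsity. The rates (25) and the limit (31) do not depend on how a bounded target behaves more than $K$ kernel widths away. In this sense ringing has finite range.

In the two-sided channel model of Johansson et al. [2004], each row of the linkage matrix solves a problem of the form (3). Theorem 7 applies to a row wherever the conditional mean of its output channel is regular.

Several cases are not covered. We make no claim within distance $K$ of a jump, or where $\mathcal Lf$ fails to be positive, and for truncated kernels we require regularity everywhere. The rate is tied to the order $s$ of the kernel and does not improve for smoother targets. The constants obtained by compactness are not explicit. Gaussian kernels, families with varying widths, and the $\cos^2$ kernel used in the experiments of Johansson et al. do not satisfy Condition 1, and their local behavior remains open here.
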